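\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\nabla}

\begin{document}

\title{A note on optimal play against mean-based learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many no-regret algorithms are mean-based: they rarely play an action whose cumulative reward is far behind the best one. Deng, Schneider, and Sivan expressed the largest long-run payoff that an opponent can guarantee against these algorithms as the value of a continuous-time control problem, and left open how to solve it. We show that this value and a nearly optimal strategy can be computed to any accuracy $\eps$, in every bimatrix game where the learner has no weakly dominated action. For a fixed nondegenerate game with $N$ learner actions, the running time is polynomial in $1/\eps$ and the strategy has $\tilde O(\eps^{-(N-2)})$ phases. For $N=3$, this count is optimal up to logarithmic factors.
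\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When one player of a repeated game runs a learning algorithm, the other player, called the optimizer, can plan ahead and steer it. This happens, for example, when a seller faces an automated bidder. Standard algorithms such as exponential weights and follow-the-perturbed-leader are mean-based, so over a long horizon they act like follow-the-leader in continuous time.

Deng, Schneider, and Sivan \cite{DSS} identified the best average payoff that can be guaranteed against such learners with the value $U$ of a control problem. They showed that $U$ can exceed the Stackelberg value and left the solution of the control problem open. Strategies with a given number of phases can be optimized by linear programming, which gives lower bounds on $U$. The difficulty is to know when to stop, since a strategy may profit from circling around a tie at arbitrarily small scales. To our knowledge, no algorithm of any running time was known to approximate $U$ in general. Assuming that the learner has no weakly dominated action, this note proves that
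\begin{itemize}
\item in every game, $U$ and a nearly optimal strategy are computable to any accuracy $\eps$,
\item in a fixed nondegenerate game with $N$ learner actions, time $\eps^{-O(N^2)}$ and $\tilde O(\eps^{-(N-2)})$ phases suffice,
\item in one nondegenerate $3\times3$ game, $\Omega(1/\eps)$ phases are necessary.
\end{itemize}
The proofs rest on two facts. A strategy can be compressed to a bounded number of phases if the state is allowed to make small jumps, and jumps of small total size are worth little.

{\bf Related work.} Mean-based learners were introduced in \cite{BMSW}. Optimal play against them is understood for games with two learner actions \cite{DSS} and for certain auction and contract problems \cite{BMSW,contract}. Trajectories of the control problem are used in \cite{ACS} to compare learning algorithms. Optimal play against continuous-time exponential weights is tractable in zero-sum games \cite{ADD}, while several general-sum versions are NP-hard \cite{ADD,ADR,Overman}. These hardness results let the game grow, and they do not address a fixed game with a long horizon. Two of our tools come from other areas. The relation between paths with small total jump and Lipschitz Lyapunov functions appears in dynamical systems \cite{FP}. Smoothing along the strata of a discontinuity is a standard device for Hamilton--Jacobi equations \cite{BC}.

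{\bf Contents.} Section \ref{sec:model} states the repeated game and the control problem. Section \ref{sec:chains} proves the compression theorem. Section \ref{sec:regular} gives the polynomial-time algorithm and the lower bound. Section \ref{sec:general} removes the nondegeneracy condition.

\section{Mean-based learners}\label{sec:model}

We write $|x|$ for the $\ell_1$ norm, $\Delta^M$ for the probability simplex in $\R^M$, and $e_j$ for the standard basis vectors. Inequalities between vectors and the product $\circ$ are entrywise.

{\bf Discrete-time problem.} The game is given by $A,B\in[0,1]^{M\times N}$ with $N\ge2$. In algorithmic statements, the entries are rational. At each round $t=1,\ldots,T$
\begin{itemize}
\item The optimizer picks a row $i_t$ and the learner simultaneously picks a column $j_t$.
\item The optimizer gets $A_{i_tj_t}$ and the learner gets $B_{i_tj_t}$.
\item Both actions are revealed.
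\end{itemize}
The vector $z_t=e_{i_1}+\cdots+e_{i_t}$ holds the optimizer's {\em counts}, and $B^\top z_t$ holds the learner's {\em scores}. The learner is {\em mean-based} if, for some $\gamma_T\to0$, any action whose current score is more than $\gamma_TT$ below the largest one is played with probability at most $\gamma_T$.

Throughout, we assume that each column $j$ is the unique best response to some $x^{(j)}\in\Delta^M$. By the minimax theorem, this says that no column of $B$ is entrywise at most a mixture of the other columns.

{\bf Continuous-time problem.} Column $j$ is a leader on the convex cone
\[
C_j=\{z\in\R_+^M : (B^\top z)_j\ge (B^\top z)_l \text{ for all } l\},
\]
which has nonempty interior by our assumption. A {\em plan} with $n$ moves consists of labels $j_1,\ldots,j_n$ and points
\[
0\le p_1\le q_1\le p_2\le\cdots\le p_n\le q_n,\qquad p_k,q_k\in C_{j_k}.
\]
Its payoff is $\sum_k (q_k-p_k)^\top Ae_{j_k}$. Let $U_n$ be the largest payoff of a plan with at most $n$ moves and $|q_n|\le1$, and set
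\[
U=\sup_n U_n .
\]
For fixed labels, the best plan solves a linear program, so each $U_n$ is computable. By scaling, every plan has payoff at most $U|q_n|$.

The gaps from $0$ to $p_1$ and from $q_k$ to $p_{k+1}$ earn nothing. Any increasing segment splits into at most $N$ moves and $A\ge0$, so the gaps can be filled without lowering the payoff. A {\em phase} is a period in which the optimizer uses one mixed strategy. A plan with $n$ moves has at most $2n$ phases, and $n$ phases give at most $Nn$ moves.

{\bf Equivalence.} The next statement is a version of the reduction in \cite{DSS}. We include a proof because our conventions differ slightly.

\begin{theorem}\label{thm:equiv}
Given $\eps>0$ and a plan with $|q_n|\le 1$ and payoff $\pi$, there are action sequences, one for each $T$, with expected payoff at least $(\pi-\eps)T-o(T)$ against every mean-based learner. Conversely, there is a mean-based learner against which no strategy has expected payoff above $UT+(M+1)\sqrt T$.
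\end{theorem}
\begin{proof}
Choose $c_1,\ldots,c_n>0$ successively so that $j_k$ is the unique best response to $o_k=\sum_{l\le k}c_lx^{(j_l)}$, and scale them so that $|o_n|\le\eps$. Add $o_k$ to $p_k$ and $q_k$, and divide all points by $1+\eps$. The new plan has payoff at least $\pi-\eps$, and $j_k$ leads by a positive margin along the $k$-th move. Let $z$ run along the polygon $0,p_1,q_1,\ldots,q_n$. Play row $i$ whenever $Tz_i$ reaches a positive integer, and fill the remaining rounds arbitrarily. The counts stay within $O(1)$ of $Tz$. For large $T$, the learner therefore plays $j_k$ with probability at least $1-N\gamma_T$ during the $k$-th move.

For the converse, use a perturbed leader as in \cite{KV}. In each round, the learner draws a fresh $\xi$ uniformly from $[0,\sqrt T]^M$ and plays the first best response $j(z_{t-1}+\xi)$ to $z_{t-1}+\xi$. This learner is mean-based. Shifting $\xi$ by $\tau e_i$ with $0\le\tau\le1$ changes its law by at most $T^{-1/2}$ in total variation. Hence, for every sequence of rows,
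\[
\sum_t\mathbb E_\xi A_{i_t,j(z_{t-1}+\xi)}\le\sqrt T+\mathbb E_\xi\sum_t\int_0^1A_{i_t,j(z_{t-1}+\tau e_{i_t}+\xi)}\,d\tau .
\]
The last sum is the payoff of a plan ending at $z_T+\xi$, so it is at most $U(T+M\sqrt T)$. Since the bound holds for every sequence, it also covers adaptive optimizers.
\end{proof}

\section{Chains}\label{sec:chains}

{\bf Setting.} Consider $\R^d$ with a norm $\|\cdot\|$ and a linear map $\Phi:\R^M\to\R^d$ with $\|\Phi x\|\le|x|$. Let $\HH$ be a finite family of linear forms with $|h(p)|\le\|p\|$. Each label $j$ has a subfamily $\HH_j\subset\HH$ and a cone $K_j=\{p: h(p)\ge0 \text{ for all } h\in\HH_j\}$. The rank of a family is the dimension of its span. Fix $\Gamma\ge1$ such that
\begin{equation}\label{eq:Gamma}
\dist(p,\ker\HH')\le\Gamma\max_{h\in\HH'}|h(p)|
\end{equation}
for all $p$ and all nonempty $\HH'\subset\HH$, where $\ker\HH'$ is the common kernel. We need two cases.
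\begin{itemize}
\item {\em Count space.} Here $d=M$, the norm is $\ell_1$, and $\Phi=I$. The forms are $z_i$ and $(B^\top z)_j-(B^\top z)_l$, and $K_j=C_j$. The rank is $M$. A valid $\Gamma$ is computed from the pseudoinverses of the finitely many subfamilies.
\item {\em Score space.} Here $d=N$, the norm is $\ell_\infty$, and $\Phi=B^\top$. The forms are $(s_j-s_l)/2$, and $K_j=\{s:s_j=\max_l s_l\}$. The rank is $N-1$. A subfamily is a graph on the labels, and its kernel consists of the vectors that are constant on components. Thus $\Gamma=N$ is valid.
\end{itemize}

A {\em move} is now a triple $(p,x,j)$ with $x\in\R_+^M$ such that $p$ and $q=p+\Phi x$ both lie in $K_j$. A {\em chain} from $a$ to $b$ is a sequence of moves $(p_k,x_k,j_k)$, $k=1,\ldots,n$, joined by arbitrary jumps. With $q_0=a$ and $p_{n+1}=b$, define
\[
\text{duration}=\sum_k|x_k|,\qquad \text{payoff}=\sum_kx_k^\top Ae_{j_k},\qquad \text{defect}=\sum_{k=0}^n\|p_{k+1}-q_k\|.
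\]
The {\em length} of a chain is its duration plus its defect.

{\bf Compression bound.} The following bound does not depend on the original number of moves.

\begin{theorem}\label{thm:compress}
Suppose that $\HH$ has rank at most $r$, where $r\ge1$. Let $0<\delta\le1/(3r)$ and $P=18\Gamma\delta^{-1}\ln(1/\delta)$. Every chain of length $\ell$ can be replaced by a chain with the same endpoints, no new labels, no larger duration, and at most
\[
n_r=N(d+4)^rP^{r-1}
\]
moves. The payoff drops, and the defect grows, by at most $3(r-1)\delta\ell$.
\end{theorem}
\begin{proof}
Delete the moves with $x_k=0$. Traverse the chain as a piecewise linear curve $p(t)$, $0\le t\le\ell$, spending time $|x_k|$ on the $k$-th move and time $\|p_{k+1}-q_k\|$ on each jump. The curve is $1$-Lipschitz. We call the times at which its pieces start or end {\em breakpoints}. Since the cones are convex, every subinterval defines a chain. Duration, payoff, and defect add up over subintervals.

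If the rank is zero, all cones equal $\R^d$. Add up the $x_k$ that share a label, add up all the jumps, and take these steps in any order. This {\em merging} leaves at most $N$ moves and loses nothing.

We now use induction and assume that the rank is exactly $r$. Let $L=\ker\HH$. We cut the curve into segments, reduce the number of moves in each, and then discard most of the segments. The times $0$ and $\ell$ always count as cuts.

{\em Cutting when $r=1$.} Here $L$ is a hyperplane, and each cone is $L$, a closed half-space bounded by $L$, or $\R^d$. Add the times at which a piece crosses $L$ to the breakpoints, and cut at every breakpoint with $p(t)\in L$. A segment is either a single piece inside $L$, or its interior lies in an open half-space. In the second case, the cone of each label in use contains the closed half-space. Merge as above and put the steps that go away from $L$ first. The signed distance to $L$ then rises and falls to its final value, so the chain stays in the half-space. Each segment now has at most $N$ moves, with no loss.

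{\em Cutting when $r\ge2$.} Let $\rho(t)=\dist(p(t),L)$ and
\[
I_t=[\,t-\rho(t)/\delta,\ t+\rho(t)/\delta\,].
\]
Go through the breakpoints in increasing order of $\rho$. Accept $t$ as a cut if $I_t\subset(0,\ell)$ and $I_t$ is disjoint from the intervals accepted earlier. Disjointness gives
\begin{equation}\label{eq:cutcost}
\sum_{t\text{ accepted}}2\rho(t)\le\delta\ell .
\end{equation}
If $t$ is rejected, then $I_t$ contains $0$ or $\ell$, or it meets an accepted interval that is no longer than $I_t$. Therefore every breakpoint satisfies
\begin{equation}\label{eq:far}
\rho(t)\ge\frac\delta2\,\dist(t,\text{cuts}).
\end{equation}

Take a segment of length $\lambda$ between consecutive cuts. Replace its first and last parts of length $\delta\lambda$ by jumps. This costs at most $2\delta\lambda$ in payoff and in defect. Divide the rest into windows, each no longer than $\delta/(8\Gamma)$ times its distance to the cuts. A geometric subdivision from both ends needs at most
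\[
2\left\lceil\frac{\ln(1/(2\delta))}{\ln(1+\delta/(8\Gamma))}\right\rceil\le P
\]
windows. A window with no breakpoint has at most one move.

Suppose that a window of length $w$ contains a breakpoint $t$. Then $\rho(t)\ge4\Gamma w$ by \eqref{eq:far}. The family
\[
\HH'=\{h\in\HH:|h(p(t))|\le3w\}
\]
has rank below $r$, since otherwise \eqref{eq:Gamma} would give $\rho(t)\le3\Gamma w$. Apply the induction hypothesis to the window, with the cones defined by $\HH_j\cap\HH'$. The result has at most $n_{r-1}$ moves and costs at most $3(r-2)\delta w$. Its length is at most $2w$, so it stays in the ball of radius $3w$ around $p(t)$. The forms outside $\HH'$ do not vanish on this ball. If the original window uses label $j$, then each form in $\HH_j\setminus\HH'$ is nonnegative somewhere in the ball, and hence positive throughout. The new moves are thus valid for the original cones.

Finally, at each accepted cut, replace the common endpoint of the two adjacent segments by its nearest point in $L$. By \eqref{eq:cutcost}, the sum of the defects grows by at most $\delta\ell$. Each segment now has at most $Pn_{r-1}$ moves, and the total cost is at most $(2+3(r-2)+1)\delta\ell=3(r-1)\delta\ell$.

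{\em Discarding segments.} In both cases, every segment except the first and the last is now a chain from $L$ to $L$. Such a chain remains valid when it is dilated by a positive factor or translated along $L$. Associate with each of these inner segments the vector
\[
(\text{end point}-\text{starting point},\ \text{duration},\ \text{payoff},\ \text{defect})\in L\times\R^3 .
\]
By Carath\'eodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $\dim L+3\le d+2$ of them. Dilate the selected segments by their coefficients, and translate them along $L$ so that they follow one another. They connect the first segment to the last with the same duration and payoff as before, and with no larger defect. At most $d+4$ segments remain, which gives $n_1=(d+4)N$ and $n_r=(d+4)Pn_{r-1}$.
\end{proof}

After its gaps are filled, a plan with $|q_n|\le1$ gives a chain from $0$ of defect zero and length at most one, in either space. For $0<\beta\le1$, take $\delta=\beta/(3r)$ and let $n(\beta)$ be an integer between $n_r$ and $2n_r$. Applying Theorem \ref{thm:compress} to a plan with payoff at least $U-3\delta$ gives a chain from $0$ with
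\begin{equation}\label{eq:short}
\text{at most $n(\beta)$ moves},\qquad\text{duration}\le1,\qquad\text{defect}\le\beta,\qquad\text{payoff}\ge U-\beta .
\end{equation}
It remains to show that a small defect cannot raise the payoff much above $U$.

\section{Regular games}\label{sec:regular}

This section works in score space, where
\begin{equation}\label{eq:nbeta}
n(\beta)\le N^{O(N)}\big(\beta^{-1}\ln(3/\beta)\big)^{N-2}.
\end{equation}

{\bf Regularity.} For a score vector $s$, let $g(s)=(\max_js_j)\one-s$. Define the $N\times(M+N+1)$ matrix
\[
Q(z,s)=\begin{bmatrix}B^\top\diag(z)&\diag(g(s))&|z|\one\end{bmatrix}.
\]
Let $\sigma$ be the minimum over $x\in\Delta^M$ of the $N$-th singular value of $Q(x,B^\top x)$. The row of a leader has norm at most $\sqrt2$, so $\sigma\le\sqrt2$. We call the game {\em regular} if $\sigma>0$.

\begin{remark}
The usual nondegeneracy condition \cite{vS} requires that no $x\in\Delta^M$ has more pure best responses than nonzero entries. It holds for almost every $B$, and it implies regularity. Indeed, suppose that the rows of $Q(x,B^\top x)$ are dependent, where $x$ has support $S$ and best responses $J$. Then the $|J|-1$ equations that tie the actions in $J$ are dependent on $\R^S$. The mixed strategies supported in $S$ to which all of $J$ are best responses thus form a polytope of dimension at least $|S|-|J|+1$. At a vertex, at least this many further inequalities are tight, so that vertex has more best responses than nonzero entries.
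\end{remark}

{\bf Algorithm.} Given $0<\eps\le1/2$, do the following for $\beta=1/8,1/16,\ldots$. Put $n=n(\beta)$ and $\alpha=\beta/n$. Consider tuples $(a,b,\tau,j)$, where $a,b\in\alpha\mathbb Z^N\cap[-3,3]^N$, $\tau\in\alpha\mathbb Z\cap[0,2]$, and $j$ is a label.
\begin{itemize}
\item Give each tuple the largest payoff of a move $(p,x,j)$ with $|x|\le\tau$, $\|p-a\|_\infty\le\alpha$, and $\|q-b\|_\infty\le\alpha$. This is a linear program. Discard the infeasible tuples.
\item Find the largest total payoff $D$ of a sequence of at most $n$ tuples with $\sum_k\tau_k\le1+\beta$ and $\sum_k\|a_k-b_{k-1}\|_\infty\le3\beta$, where $b_0=0$. This is a dynamic program over $k$, $b_k$, and the two partial sums.
\item Compute the best plan with $|q_n|\le1$ that has the labels of an optimal sequence. Return it if its payoff is at least $D+\beta-\eps$.
\end{itemize}
Notice that the algorithm does not need to know $\sigma$.

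{\bf Error bound.} In a regular game, jumps can be absorbed by rescaling the counts.

\begin{lemma}\label{lem:repair}
In a regular game, consider a chain from $0$ with duration at most $1$, defect at most $\beta\in(0,1]$, and payoff $\pi$. There is a plan with the same labels, $|q_n|\le1$, and payoff at least
\[
\pi-cN\sigma^{-2}\beta\ln(3/\beta),
\]
where $c$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $s(t)$, $0\le t\le\ell$, be the curve of the chain, and let $z(t)$ be the play accumulated up to time $t$. Put $\tau=|z|$ and $v=s-B^\top z$. Then
\[
\dot\tau+\|\dot v\|_\infty=1,\qquad\int\|\dot v\|_\infty\,dt\le\beta,\qquad\|v\|_\infty\le\beta .
\]
Let $\tau_0=4\sqrt N\beta/\sigma\ge\beta$. If the duration is at most $\tau_0$, the zero plan suffices. Otherwise, restrict to the times with $\tau\ge\tau_0$. On this range,
\begin{equation}\label{eq:log}
\int\frac{dt}{\tau}\le\ln\frac1{\tau_0}+\frac\beta{\tau_0}\le\ln\frac3\beta .
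\end{equation}

The matrix $Q=Q(z,s)$ is within $2\beta\le\sigma\tau/2$ of $Q(z,B^\top z)$ in operator norm. Thus $Q^+=Q^\top(QQ^\top)^{-1}$ has norm at most $2/(\sigma\tau)$. Write
\[
\omega=Q^+v=(\theta,\phi,\psi)\in\R^M\times\R^N\times\R,\qquad\|\omega\|_2\le\frac{\tau_0}{2\tau}\le\frac12 .
\]
The equation $Q\omega=v$ reads
\[
B^\top\big(z\circ(\one+\theta)\big)=\big(\max_js_j-\psi\tau\big)\one-g(s)\circ(\one+\phi).
\]
Hence the counts $z\circ(\one+\theta)$ have exactly the same leaders as $s$.

These counts may decrease in time. Since dilation preserves the leaders, we can correct this by setting
\[
\tilde z=\mu\,z\circ(\one+\theta),\qquad\mu(t)=\exp\left(-2\int_t^\ell\|\dot\omega\|_2\right).
\]
Using $1+\theta_i\ge1/2$, we get
\[
\frac{d\tilde z_i}{dt}=\mu(1+\theta_i)\dot z_i+\mu z_i\big(\dot\theta_i+2(1+\theta_i)\|\dot\omega\|_2\big)\ge\mu(1-\|\omega\|_2)\dot z_i\ge0 .
\]
The values of $\tilde z$ at the ends of the moves therefore form a plan, with the discarded initial moves placed at the origin. Since $0\le A_{ij}\le1$, the loss in payoff is at most
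\begin{equation}\label{eq:loss}
\tau_0+\int\big(\|\omega\|_2-\ln\mu\big)\,d\tau\le\tau_0+\frac{\tau_0}2\ln\frac3\beta+2\int\tau\|\dot\omega\|_2\,dt,
\end{equation}
where we exchanged the order of integration in the last term.

Differentiating the formula for $Q^+$ gives $\|dQ^+/dt\|\le3\|Q^+\|^2\|\dot Q\|$. Together with $\|\dot Q\|\le4\sqrt N$, this shows that
\[
\tau\|\dot\omega\|_2\le\frac{2\sqrt N}{\sigma}\|\dot v\|_\infty+\frac{48N\beta}{\sigma^2\tau}.
\]
By \eqref{eq:log}, the loss \eqref{eq:loss} is $O(N\sigma^{-2}\beta\ln(3/\beta))$. Finally $|\tilde z(\ell)|\le1+\tau_0/2$, so scaling the plan to size at most one loses at most another $\tau_0/2$.
\end{proof}

\begin{theorem}\label{thm:regular}
In a regular game, the algorithm returns a plan with payoff at least $U-\eps$. Its running time is $(N/(\sigma\eps))^{O(N^2)}$ times a polynomial in the input length. The plan has
\[
O\left(\eps^{-(N-2)}\ln^{2(N-2)}(1/\eps)\right)
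\]
moves, with a constant that depends only on $N$ and $\sigma$.
\end{theorem}
\begin{proof}
The chain in \eqref{eq:short} stays in $[-2,2]^N$. Round the ends of its moves to the grid and round their durations up. This gives an admissible sequence of tuples, so $U\le D+\beta$. Any returned plan thus has payoff at least $U-\eps$.

Conversely, the moves that attain $D$ form a chain with duration at most $1+\beta$ and defect at most $5\beta$. After division by $1+\beta$, it has duration at most one and payoff at least $D-\beta$. By Lemma \ref{lem:repair}, the computed plan has payoff at least $D-O(N\sigma^{-2}\beta\ln(3/\beta))$. The algorithm therefore stops with
\[
\beta^{-1}=O\left(\frac{N}{\sigma^2\eps}\ln\frac{N}{\sigma\eps}\right).
\]
There are $(n/\beta)^{O(N)}$ tuples and states. Both bounds now follow from \eqref{eq:nbeta}.
\end{proof}

{\bf Exponential weights.} The same plans are nearly optimal even when the learner is known to use exponential weights.

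\begin{theorem}
In a regular game, let the learner play $j$ with probability proportional to $\exp(\eta(B^\top z_{t-1})_j)$, where $\eta\to0$ and $\eta T\to\infty$. The optimizer's best expected payoff is $UT+o(T)$.
\end{theorem}
\begin{proof}
This learner is mean-based with $\gamma_T=(\eta T)^{-1/2}$, so Theorem \ref{thm:equiv} gives the lower bound. For the upper bound, fix any sequence of rows and interpolate its counts linearly to $z(t)$. Updating the weights continuously changes the payoff by at most $\eta T$. The learner's distribution at time $t$ is then the law of the leader of $B^\top z(t)+\xi/\eta$, where $\xi$ has independent standard Gumbel entries. For fixed $\xi$, this curve divided by $T$ is a chain from $0$ with duration one and defect $\|\xi\|_\infty/(\eta T)$. Its payoff is at most one. By Lemma \ref{lem:repair}, it is also at most $U+o(1)$, uniformly over the sequences of rows. Dominated convergence in $\xi$ completes the proof.
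\end{proof}

{\bf Lower bound.} Let $R\in\{-1,0,1\}^{3\times3}$ be the learner's reward matrix in rock-paper-scissors. Take $B=(R+\one\one^\top)/2$ and $A=I$, so that the optimizer is paid for matching the learner. This game is nondegenerate.

\begin{theorem}\label{thm:lower}
In this game, $U=1$ and $U_n\le1-1/(3n+2)$.
\end{theorem}
\begin{proof}
We use the scores $s=R^\top z$, which sum to zero and have the same leaders as $B^\top z$. Playing rock for time $\mu$ and then paper for time $2\mu$ leads to $s=(-2\mu,\mu,\mu)$. From there, play scissors, rock, and paper cyclically, each for time $3\mu$. The optimizer matches the leader at all times after the first phase. Thus $U\ge1-\mu$ for every small $\mu>0$.

Now take a plan with $n$ moves, $|q_n|\le1$, and payoff $1-\mu$. During a move with label $j$ and increment $x$, the top score changes by exactly the learner's reward $x^\top Re_j$. This is the fact that follow-the-leader has no regret in continuous time \cite{Ying}. The change is at most $|x|-x_j$. During a gap, the top score grows by at most the length of the gap. These bounds sum to at most $\mu$, so all scores stay in $[-2\mu,\mu]$.

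In the same move, the action that beats $j$ gains at least $x_j-(|x|-x_j)$. Hence $x_j\le3\mu+(|x|-x_j)$. Summing over the moves gives $1-\mu\le3n\mu+\mu$.
\end{proof}
In particular, no finite plan is optimal in this game, and the number of moves in Theorem \ref{thm:regular} is sharp for $N=3$ up to the logarithmic factor.

\section{General games}\label{sec:general}

Without regularity, the rows already in use may not be enough to absorb a jump of the scores. We therefore work in count space, and we bound the value of a jump with a potential function.

{\bf Algorithm.} Let $\bar U(\beta)$ be the largest payoff of a chain from $0$ in count space with at most $n(\beta)$ moves, duration at most one, and defect at most $\beta$. For fixed labels, this is a linear program, so $\bar U(\beta)$ is computable. By \eqref{eq:short},
\begin{equation}\label{eq:sandwich}
U_k\le U\le\bar U(1/k)+1/k .
\end{equation}
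The algorithm evaluates both sides for $k=1,2,\ldots$. Once they differ by at most $\eps$, it returns a plan that attains $U_k$.

{\bf Potential function.} Let $W_0(z)$ be the supremum of the payoffs of plans with $q_n\le z$. This function is nondecreasing and positively homogeneous of degree one. The same holds for
\[
W(z)=\lim_{\delta\downarrow0}W_0(z+\delta\one),\qquad 0\le W(z)\le U|z| .
\]
If $z'\to z$ in $\R_+^M$, then eventually $(1-\delta)z\le z'\le z+\delta\one$, and so $(1-\delta)W(z)\le W(z')\le W_0(z+2\delta\one)$. Thus $W$ is continuous on $\R^M_+$. In the open orthant, $z+\delta\one\le(1+\delta/\min_iz_i)z$ shows that $W=W_0$. Appending a move to a plan gives there
\begin{equation}\label{eq:dpp}
W(z+te_i)\ge W(z)+tA_{ij}\qquad\text{if } z,\,z+te_i\in C_j,\ t\ge0 .
\end{equation}

Continuity alone does not control a large number of small jumps, so we need a Lipschitz substitute for $W$. Call a Lipschitz function $V$ an {\em $\eps$-potential} if, for every $j$,
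\[
\grad V\ge Ae_j-\eps\one
\]
almost everywhere on the part of its domain in $C_j$. Call a compact set $X\subset\R_+^M$ {\em good} if, for every $\eps>0$, some neighborhood of $X$ carries an $\eps$-potential with $|V-W|\le\eps$. Neighborhoods are relative to $\R_+^M$.

\begin{lemma}\label{lem:potential}
Every compact subset of $\R_+^M$ is good.
\end{lemma}
\begin{proof}
In this proof, $\|\cdot\|$ is the Euclidean norm.

{\em Gluing.} Suppose that every point of a compact set $X$ has a good neighborhood. Take a finite subcover and fix a subordinate Lipschitz partition of unity $\chi_a$ near $X$. If $V_a$ are the local potentials with accuracy $\eps'$, then $V=\sum_a\chi_aV_a$ is within $\eps'$ of $W$, and
\[
\grad V=\sum_a\chi_a\grad V_a+\sum_a(V_a-W)\grad\chi_a .
\]
The last sum is $O(\eps')$, so $X$ is good.

It remains to find a good neighborhood of each point $z_0$. We use induction on the rank of the family $\HH_0\subset\HH$ of forms that vanish at $z_0$. If the rank is zero, then $z_0$ is interior to one cone and belongs to no other. By \eqref{eq:dpp}, mollifying $W$ gives the required potentials. From now on, the rank is positive.

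{\em Local coordinates.} Let $L=\ker\HH_0$ and let $S$ be the support of $z_0$, so that $z_0\in L\subset\R^S$. Write $z=u+v$ with $u\in L$ and $v\perp L$. Let $y$ be obtained from $z$ by setting the entries in $S$ to zero. Then $y\perp L$ and $\|y\|\le\|v\|$. Choose $0<R\le1$ so that no form outside $\HH_0$ vanishes when $\|u-z_0\|\le4R$ and $\|v\|\le4R$, and put
\[
D_t=\{z\in\R_+^M:\|u-z_0\|\le t,\ \|v\|\le t\}.
\]
Within $D_{4R}$, membership in each cone is unchanged when $u$ is shifted or $v$ is multiplied by a positive number. Moreover, the points with $v\ne0$ have smaller rank than $z_0$.

On $D_{4R}$, the entries in $S$ are at least some $c_0>0$. Thus each of $z$ and $u+y$ is at most $1+\|v\|/c_0$ times the other. Monotonicity and homogeneity give a constant $\Lambda_0$ with
\begin{equation}\label{eq:partial}
|W(z)-W(u+y)|\le\Lambda_0\|v\|\qquad\text{on } D_{4R}.
\end{equation}
We show that $D_R$ is good. Fix $0<\eps\le1$.

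{\em Smoothing along $L$.} Convolve $W$ in $u$ with a smooth probability density of radius at most $R$, narrow enough that the result $\bar W$ is within $\eps$ of $W$ on $D_{3R}$. Then $\bar W$ is nondecreasing, satisfies \eqref{eq:partial} on $D_{3R}$, and has a continuous gradient $\grad_u\bar W$ along $L$. For each $t>0$, we construct two Lipschitz functions.
\begin{itemize}
\item The function $V_t$ is an $\eps$-potential on $D_{2R}\cap\{\|v\|\ge t\}$ with
\[
|V_t-\bar W|\le t,\qquad\|\grad_uV_t-\grad_u\bar W\|\le\eps .
\]
Indeed, $D_{3R}\cap\{\|v\|\ge t\}$ is good by induction and gluing. Take a sufficiently accurate potential there and convolve it with the same density.
\item The function $\Psi_t$ on $D_{2R}$ depends only on $(u,y)$, is nondecreasing in $y$, and satisfies
\[
|\Psi_t(z)-\bar W(u+y)|\le t,\qquad\|\grad_u\Psi_t(z)-\grad_u\bar W(u+y)\|\le\eps .
\]
It is the average of $\bar W(u+y+y')$ over $y'$ in a sufficiently small cube $[0,\alpha]^{S^c}$.
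\end{itemize}
With $\Lambda_1=\Lambda_0+2$, it follows from \eqref{eq:partial} that
\begin{equation}\label{eq:diff}
|V_t-\Psi_t|\le\Lambda_1\|v\|\qquad\text{when }\|v\|\ge t .
\end{equation}

{\em Copying one shell to all small scales.} Choose $0<\rho_2\le R$ so that
\[
\|\grad_u\bar W(u+v)-\grad_u\bar W(u)\|\le\eps\qquad\text{on } D_{2R}\cap\{\|v\|\le\rho_2\}.
\]
Let $\kappa=\exp(\Lambda_1/\eps)$ and $\rho_1=\rho_2/\kappa^2$. Let $\Lambda$ be a Lipschitz constant for both $V_{\rho_1}$ and $\Psi_{\rho_1}$, and put $G=V_{\rho_1}-\Psi_{\rho_1}$. Next, choose $\rho_0>0$ with $(\Lambda+\Lambda_1)\rho_0\le\eps\rho_2$, and put $t=\rho_0/\kappa$.

For $v\ne0$, let $\nu=\log_\kappa(\rho_0/\|v\|)$ and define the partition of unity
\[
\chi_k=\max(0,1-|\nu-k|)\quad(k\ge1),\qquad\chi_0=1-\sum_{k\ge1}\chi_k .
\]
If $\chi_0>0$, then $\|v\|>t$. If $\chi_k>0$ with $k\ge1$, then $\|v\|<\rho_0$ and $\rho_1<\|\lambda_kv\|<\rho_2$, where $\lambda_k=\kappa^{k-1}\rho_2/\rho_0$. We may therefore set
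\[
F_0=V_t,\qquad F_k(z)=\Psi_t(z)+\lambda_k^{-1}G(u+\lambda_kv)\quad(k\ge1),
\]
and define on $D_{2R}$
\begin{equation}\label{eq:V}
V=\sum_{k\ge0}\chi_kF_k+\Lambda\sum_{i\notin S}\min(z_i,\rho_0),
\end{equation}
with $V=\Psi_t$ when $v=0$.

{\em Verification.} By \eqref{eq:diff}, $|F_k-\Psi_t|\le\Lambda_1\|v\|$ wherever $\chi_k>0$. Hence $V$ is continuous. The first sum in \eqref{eq:V} equals $V_t$ when $\|v\|\ge\rho_0$, and it is within $2\eps$ of $\bar W$ when $\|v\|<\rho_0$. The second term is at most $M\eps$. Thus $|V-W|\le(M+3)\eps$.

Almost everywhere, at most two of the $\grad\chi_k$ are nonzero. They sum to zero and have norm at most $1/(\|v\|\ln\kappa)$, so
\begin{equation}\label{eq:cutoff}
\Big\|\sum_kF_k\grad\chi_k\Big\|=\Big\|\sum_k(F_k-\Psi_t)\grad\chi_k\Big\|\le\frac{2\Lambda_1}{\ln\kappa}=2\eps .
\end{equation}
The gradients of the $F_k$ are bounded uniformly in $k$. Hence $V$ is locally Lipschitz off $L$ with a uniform constant. Since $V$ is continuous and $D_{2R}$ is convex, $V$ is Lipschitz.

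Now suppose that $z\in C_j$ and $\chi_k(z)>0$ for some $k\ge1$. The point $z'=u+\lambda_kv$ also lies in $C_j$. Both $\grad_u\Psi_t(z)$ and $\grad_uV_{\rho_1}(z')$ are within $2\eps$ of $\grad_u\bar W(u)$, and $\lambda_k^{-1}\|\grad_uG\|\le2\Lambda\rho_0/\rho_2\le2\eps$. The chain rule then gives, almost everywhere,
\[
\grad F_k(z)=\grad V_{\rho_1}(z')+\grad_y\Psi_t(z)-\grad_y\Psi_{\rho_1}(z')+\zeta,\qquad\|\zeta\|\le6\eps .
\]
The first term is at least $Ae_j-\eps\one$ and the second is nonnegative. The third has zero entries in $S$, and its other entries are at least $-\Lambda$. The last term of \eqref{eq:V} adds $\Lambda$ to exactly these entries, because $z_i\le\|v\|<\rho_0$ for $i\notin S$. For $k=0$, the function $F_0$ is already an $\eps$-potential, and the last term of \eqref{eq:V} is nondecreasing. Together with \eqref{eq:cutoff}, this shows that $V$ is a $9\eps$-potential. Since $\eps$ was arbitrary, $D_R$ is good.
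\end{proof}

{\bf Error bound.} The potential shows that the two sides of \eqref{eq:sandwich} have the same limit.

\begin{theorem}\label{thm:general}
In every game where the learner has no weakly dominated action, and for every $\eps>0$, the algorithm terminates and returns a plan with payoff at least $U-\eps$. In particular, $U$ is computable from $(A,B)$ to any accuracy.
\end{theorem}
\begin{proof}
Fix $\eps'>0$. Lemma \ref{lem:potential} gives an $\eps'$-potential $V$ on $\{z\in\R_+^M:|z|\le3\}$ with $|V-W|\le\eps'$. Let $\Lambda$ be its Lipschitz constant for the $\ell_1$ norm. Every move $(p,x,j)$ with $|q|\le2$ satisfies
\[
x^\top Ae_j\le V(q)-V(p)+\eps'|x| .
\]
To see this, translate the move by a small vector in the interior of $C_j$, which is nonempty. By Fubini's theorem, the gradient inequality can be integrated along almost every such translate. Then let the translation tend to zero.

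A chain from $0$ with duration at most one and defect at most $\beta\le1$ stays in $\{|z|\le1+\beta\}$. Summing over its moves and charging $\Lambda$ per unit of jump gives
\[
\text{payoff}\le V(q_n)-V(0)+\Lambda\beta+\eps'\le U(1+\beta)+\Lambda\beta+3\eps' .
\]
Letting $\beta\to0$ and then $\eps'\to0$ shows that $\limsup_{\beta\to0}\bar U(\beta)\le U$. Since $U_k\to U$, both sides of \eqref{eq:sandwich} converge to $U$. The algorithm thus terminates, and \eqref{eq:sandwich} certifies its output.
\end{proof}

\section{Discussions}\label{sec:disc}

The control problem for mean-based learners can be solved to any accuracy because it is scale invariant around each tie, so that many small loops can be traded for a few large ones. Two quantitative questions remain. For games that are not regular, Theorem \ref{thm:general} gives no bound on the running time, since we control neither the Lipschitz constant in Lemma \ref{lem:potential} nor the rate at which $U_k$ converges. For regular games with $N\ge4$, we do not know whether the exponent $N-2$ in the number of phases is the best possible.

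\end{document}
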